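# GCov Inference at Near-Oracle Rates in Causal-Noncausal Autoregressions with Regular, Heavy-Tailed or Boundary-Singular Errors

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how much of the information in the likelihood of a univariate causal-noncausal autoregression of fixed orders $(r,s)$ can be recovered from nonlinear autocovariances when the error law is unknown. We introduce a Generalized Covariance (GCov) portmanteau statistic built from threshold indicators at $r+s$ lags. It is distribution-free at the true parameter, so its tests and confidence sets are valid in finite samples. The main result bounds the statistic from below over a compact parameter set, for every non-Gaussian error law with a fractional moment and a Hölder distribution function. Suppose also that the density has finite Fisher information, is log-concave, or has singularities of a monotone type only at the ends of its support. Then the bound matches the limit on procedures that know the density, up to a power of $\log T$ in the sample size $T$. For power-law densities with tail index $\nu$ and boundary exponent $\beta$, the optimal rate $T^{-1/\min(2,\nu,\beta)}$ is attained with no logarithmic loss, unless the minimum is a tie. An example shows that, for other densities, pairwise dependence can carry far less information than the likelihood.

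## 1 Introduction

Mixed causal-noncausal autoregressive (MAR) models describe prices with spikes and bubbles. Their errors are non-Gaussian, and often heavy-tailed or positive. The GCov approach of Gourieroux and Jasiak (2017), (2023) leaves the error law unspecified, and fits a model by making the autocovariances of transformed residuals small. Jasiak and Manafi Neyazi (2023) derive the power of the GCov test at distance $T^{-1/2}$ from the null hypothesis, and propose to enlarge the set of transformations in order to approach an efficiency bound. They stress that the method uses only pairwise independence of the errors, which is weaker than the i.i.d. assumption behind the likelihood.

A comparison of asymptotic variances measures the resulting loss only if $T^{-1/2}$ is the right rate. With Cauchy or uniform errors, both used in their simulations, the right rate is $1/T$. The underlying question is therefore whether one set of transformations, chosen without knowing the error law, can deliver whatever rate the likelihood delivers.

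This paper answers that question for univariate MAR models with fixed orders and a compact parameter set. We construct one statistic, with no tuning parameter besides the maximum lag, and with a known finite-sample null distribution. For every non-Gaussian error law with a fractional moment and a Hölder distribution function, we bound it from below by an explicit measure of information (Proposition 3). This is our main result. For a class of densities that includes those with finite Fisher information, the log-concave ones and the usual laws of positive variables, this measure agrees up to a logarithm with the information available to an oracle who knows the density (Corollary 1). For power-law densities, outside borderline cases, the oracle rate is attained exactly (Corollary 2). Densities with interior jumps or poles are covered by Proposition 3, but not by these optimality statements.

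The literature treats the different error regimes separately. Root-$T$ theory for noncausal models is available for likelihood methods [Breidt et al. (1991), Lanne and Saikkonen (2011)], adaptive estimators [Gassiat (1993)] and measures of residual dependence [Velasco (2022), Giancaterini et al. (2025)]. Faster rates under infinite variance are known for stable likelihoods [Andrews et al. (2009)], M-estimators [Davis et al. (1992), R. Wu (2013)] and least squares [Fries and Zakoian (2019)]. For positive or bounded errors, they are known in causal models [Davis and McCormick (1989), Feigin and Resnick (1994)]. We know of no earlier procedure for mixed models that exploits a boundary of the support, or that is rate-optimal across these regimes.

Our benchmark comes from work on independent observations, where adaptation to the Hellinger two-point rate is studied for symmetric errors in location and regression models [Compton and Valiant (2025), Wang and Gao (2026), Compton and Schramm (2026)]. That a single threshold preserves Hellinger distance up to a logarithm is shown by Pensia et al. (2024). We also borrow indicator-based tests of serial independence [Skaug and Tjøstheim (1993), Hong (1998)], scale-dependent weights [Dümbgen and Spokoiny (2001)] and the inversion of exact tests [Dufour (1990)]. The new difficulty is that a residual computed from a wrong parameter is contaminated by past and future errors, which may have no mean, and whose effects can cancel. Lemma B.1 resolves it without symmetry.

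Below, $c$ and $C$ are positive constants that may change between lines. They can depend on the error law, the parameter set and the maximum lag, but not on $T$ or on the parameter values. We write $x\asymp y$ when $cy\le x\le Cy$.

Section 2 defines the statistic and Section 3 gives the oracle bound. Section 4 contains the main results, and Section 5 concludes. The longer proofs are in Appendices A and B.

## 2 Threshold GCov Test for Causal-Noncausal Models

### 2.1 The Semi-Parametric Model

Let $(y_t)$ be the strictly stationary solution of

$$\Phi(L)\Psi(L^{-1})y_t=\epsilon_t,\qquad \Phi(z)=1-\sum_{j=1}^r\phi_jz^j,\quad \Psi(z)=1-\sum_{j=1}^s\psi_jz^j, \tag{2.1}$$

with i.i.d. errors $\epsilon_t$. Put $p=r+s\ge1$. The parameter $\theta=(\phi,\psi)$ lies in a compact set $\Theta\subset\mathbb R^p$ on which $\Phi$ and $\Psi$ have no zeros in $|z|\le1$. Coefficients may vanish, so lower orders, purely causal models and purely noncausal models are nested. The true value is $\theta_0$.

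We observe $y_{1-r},\dots,y_{T+s}$ and compute the residuals $u_t=u_t(\theta)=\Phi(L)\Psi(L^{-1})y_t$, $t=1,\dots,T$.

**Assumption 1:** The errors are non-Gaussian. For some $\tau\in(0,1]$, we have $E|\epsilon_t|^\tau<\infty$, and their distribution function satisfies $F(z+x)-F(z)\le Cx^\tau$ for all $z$ and all $x>0$.

### 2.2 The Test Statistic

Fix a maximum lag $H\ge p$ and let $T>2H$. Let $\hat F$ be the empirical distribution function of the residuals. With time indices taken modulo $T$, the autocovariances of the threshold transformations are

$$\hat\gamma_h(z,x)=\frac1T\sum_{t=1}^T1\{u_{t+h}\le z\}1\{u_t\le x\}-\hat F(z)\hat F(x).$$

For $v\in\{1/T,\dots,1-1/T\}$, put $\bar v=\min(v,1-v)$ and

$$\sigma_T(v)=\sqrt{\bar v}\,\log\big(e\min(1/\bar v,\,T\bar v)\big),$$

with $\sigma_T(0)=\sigma_T(1)=0$. The threshold GCov statistic is

$$\xi_T(\theta)=T\sum_{h=1}^H\max_{z,x}\frac{\hat\gamma_h(z,x)^2}{\sigma_T(\hat F(z))^2\,\sigma_T(\hat F(x))^2}, \tag{2.2}$$

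where $0/0=0$. Each ratio is essentially a squared nonlinear autocorrelation with a logarithmic penalty. The penalty is bounded for central thresholds and for the most extreme ones.

### 2.3 Distribution Under the Null Hypothesis

**Proposition 1:** If $F$ is continuous, the law of $\xi_T(\theta_0)$ depends only on $T$ and $H$. Moreover, $\xi_T(\theta_0)=O_p(1)$.

*Proof:* The statistic depends only on the ranks of the residuals, which form a uniform random permutation at $\theta_0$. Tightness is proved in Appendix A.5. QED

Let $\xi_T^*$ be the $(1-\alpha)$-quantile of this law, which can be obtained by simulating permutations. The set $\{\theta:\xi_T(\theta)\le\xi_T^*\}$ covers $\theta_0$ with probability at least $1-\alpha$ in every sample size. The estimator $\hat\theta_T$ is any minimizer of $\xi_T$. To study both, define

$$R_T(K)=\sup\{|\theta-\theta_0|:\theta\in\Theta,\ \xi_T(\theta)\le K\},\qquad \sup\emptyset=0.$$

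The critical values $\xi_T^*$ are bounded, and $\xi_T(\hat\theta_T)\le\xi_T(\theta_0)=O_p(1)$. Hence a rate for $R_T(K)$ that holds for every $K$ applies to the confidence set and to the estimator.

## 3 The Oracle Bound

Choose $\rho<1$ such that, throughout $\Theta$, all zeros of $\Phi$ and $\Psi$ have modulus larger than $\rho^{-2}$. Put

$$Z_t=1+\sum_{j\ne0}\rho^{|j|}|\epsilon_{t-j}|,\qquad Z=Z_0.$$

An error of size $\delta$ in the parameter displaces a residual by an amount of order at most $\delta Z_t$. We measure how visible a displacement of size $x$ is in two ways:

$$\eta(x)=\sup_{|v|\le x}\big\|\sqrt{f(\cdot+v)}-\sqrt f\big\|_2,$$

$$\omega(x)=\sup_z\max\Big\{\sqrt{F(z+x)}-\sqrt{F(z)},\ \sqrt{1-F(z)}-\sqrt{1-F(z+x)}\Big\}.$$

The first requires a density $f$ and uses all of it. The second uses a single threshold. The corresponding measures of information are

$$I(\delta)=E[\eta(\delta Z)^2],\qquad J(\delta)=E[\omega(\delta Z)^2]. \tag{3.1}$$

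Both $\eta$ and $\omega$ are nondecreasing and subadditive. Under Assumption 1, it follows that $\omega$ is continuous and

$$\omega(\lambda x)\le\lceil\lambda\rceil\omega(x),\qquad c\min(1,x)\le\omega(x)\le\min(1,Cx^{\tau/2}). \tag{3.2}$$

The first inequality also holds for $\eta$. The triangle inequality in $L^2$ of a half-line gives $\omega\le\eta$, so $J\le I$.

**Proposition 2:** Let the errors have a density and a fractional moment. If $\theta_T,\theta_T'\in\Theta$ and $T\,I(|\theta_T-\theta_T'|)\to0$, then the total variation distance between the laws of the sample under $\theta_T$ and $\theta_T'$ tends to zero.

*Proof:* See Appendix A.6.

Thus no procedure can separate such values, even if it knows $f$. We call $\delta^*(T)=\sup\{\delta:T\,I(\delta)\le1\}$ the oracle rate.

## 4 Asymptotic Properties of the Threshold GCov Test

In this section $F$ is fixed, and all limits are uniform in $\theta_0\in\Theta$.

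### 4.1 General Non-Gaussian Errors

**Proposition 3 (main result):** Under Assumption 1, there is a constant $A$ such that, with probability tending to one,

$$1+\xi_T(\theta)\ \ge\ \frac{T\,J(|\theta-\theta_0|)}{(\log T)^A}\qquad\text{for all }\theta\in\Theta. \tag{4.1}$$

*Proof:* See Appendices B.1 and B.2.

No density, mean, symmetry or regular variation is required. Since $J(\delta)\ge c\min(1,\delta)^2$, the rate is never slower than $T^{-1/2}$ up to logarithms. It is faster when heavy tails make $Z$ large, when a singularity makes $\omega$ large, or through any combination of the two.

### 4.2 Comparison with the Oracle

We say that $f$ has finite Fisher information on a set if $\sqrt f$ is locally absolutely continuous there, with a square-integrable derivative.

**Assumption 2:** The errors have a density $f$. Either $f$ has finite Fisher information on $\mathbb R$, or the following holds. The density is positive on an open interval, vanishes outside it, and has finite Fisher information on its compact subsets. Near each end of the interval, one of three conditions is satisfied:

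i) the end is infinite and $f$ has finite Fisher information;

ii) $f$ is log-concave;

iii) the end is finite, and $f$ is monotone and bounded away from zero.

This covers all log-concave densities, and the Student, stable, gamma, Weibull, beta, Pareto and log-normal families. It does not restrict the weight of the tails.

**Proposition 4:** Under Assumptions 1 and 2, $I(\delta)\le C\log(e+1/\delta)\,J(\delta)$.

*Proof:* Since $Z\ge1$, it suffices to show that $\eta(x)^2\le C\log(1/x)\,\omega(x)^2$ for small $x$. Let $0<v\le x$ and split the integral $\int(\sqrt{f(y)}-\sqrt{f(y-v)})^2dy$. Regions of finite Fisher information contribute at most $Cv^2\le C\omega(x)^2$. By symmetry, it remains to treat a small neighborhood $(z_-,y_0]$ of the lower end $z_-$.

In case iii), use $(\sqrt a-\sqrt b)^2\le|a-b|$. By monotonicity, the contribution is at most $2F(z_-+v)+Cv\le CF(z_-+v)\le C\omega(x)^2$.

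In case ii), we may assume that $f$ is nondecreasing on the neighborhood, since otherwise iii) applies on a smaller one. The ratio $f(y-v)/f(y)$ is nondecreasing in $y$, so

$$F(y-v)/F(y)\le f(y-v)/f(y)\le1.$$

The integrand is therefore at most $f(y)\min\{1,\omega(x)^2/F(y)\}$. Its integral is at most $\omega(x)^2[1+\log(1/\omega(x)^2)]$, and (3.2) completes the proof. QED

**Corollary 1:** Under Assumptions 1 and 2, inequality (4.1) holds with $I$ in place of $J$, for a larger $A$. For a suitable $A$ and every $K$, with probability tending to one,

$$R_T(K)\le\delta^*\big(T/(\log T)^A\big).$$

*Proof:* We have $I(\delta)\le C\delta^\tau\log(e+1/\delta)$. Hence $T\,I(\delta)\ge1$ implies $\log(e+1/\delta)\le C\log T$. Now combine Propositions 3 and 4. QED

In this class, the cost of not knowing the density and the cost of using only pairs of residuals together amount to at most a power of $\log T$ in the sample size.

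### 4.3 Rates Without Logarithmic Loss

**Proposition 5:** Let Assumption 1 hold and fix $K$.

i) If $E\epsilon_t^2<\infty$, then $R_T(K)=O_p(T^{-1/2})$.

ii) If $P(|\epsilon_t|>x)\asymp x^{-\nu}$ as $x\to\infty$, then $R_T(K)=O_p(T^{-1/\nu})$.

iii) Suppose that the support has a finite upper or lower endpoint, and that the probability within distance $x$ of it is $\asymp x^\beta$ as $x\to0$. If $E|\epsilon_t|^{\beta'}<\infty$ for some $\beta'>\beta$, then $R_T(K)=O_p(T^{-1/\beta})$.

*Proof:* See Appendix B.3.

**Assumption 3:** The errors have a density $f$, and:

i) either $P(|\epsilon_t|>x)\asymp x^{-\nu}$, or all moments are finite and we put $\nu=\infty$;

ii) either $f$ has finite Fisher information on $\mathbb R$ and we put $\beta=\infty$, or the following holds. The support is an interval, and $f$ has finite Fisher information away from its finite endpoints. At small distance $x$ from each finite endpoint, $f\asymp x^{b-1}$ and $|f'|\le Cx^{b-2}$ for some $b>0$. The smallest of these exponents $b$ is $\beta$.

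**Corollary 2:** Let Assumptions 1 and 3 hold, and suppose that $\kappa=\min(2,\nu,\beta)$ is attained by only one of the three numbers. Then $R_T(K)=O_p(T^{-1/\kappa})$ for every $K$. No procedure, even one that knows $f$, separates parameter values at distance $o(T^{-1/\kappa})$.

*Proof:* The upper bound follows from Proposition 5. For the lower bound, a finite endpoint contributes at most $Cx^b+Cx^2\int_x^1y^{b-3}dy$ to $\eta(x)^2$, as in the classical analysis of singular densities [Ibragimov and Has'minskii (1981)]. Hence $\eta(x)^2\le C\min(1,x)^{b_0}$ for every positive $b_0\le\min(2,\beta)$, except $b_0=\beta=2$.

For finite $\nu$, a union bound over the terms of $Z$ gives $P(Z>x)\le Cx^{-\nu}$. Thus $I(\delta)\le C\delta^{\min(b_0,\nu)}$ whenever $b_0\ne\nu$, and a suitable $b_0$ gives $I(\delta)\le C\delta^\kappa$. Apply Proposition 2. QED

**Example 1:** The same statistic attains each of the following optimal rates.

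| Error law | Rate |
|---|---|
| Laplace, or Student with more than 2 degrees of freedom | $T^{-1/2}$ |
| Uniform, exponential or Cauchy | $T^{-1}$ |
| Stable with index $\nu<2$ | $T^{-1/\nu}$ |
| Gamma with shape $\beta<2$ | $T^{-1/\beta}$ |
| Pareto with index $\nu\ne1$ | $T^{-1/\min(1,\nu)}$ |

### 4.4 Specification Tests and Local Alternatives

Let $\Theta_0\subset\Theta$ be a null model, for example a lower order, a purely causal model, or i.i.d. observations. Reject it when $\min_{\Theta_0}\xi_T>\xi_T^*$. By Proposition 1, the level is at most $\alpha$ in finite samples. Let $d_T$ be the distance from a sequence of true values in $\Theta$ to $\Theta_0$. The preceding results immediately give:

**Corollary 3:** Under Assumptions 1 and 2, the power tends to one if $T\,I(d_T)/(\log T)^A\to\infty$. Under the conditions of Corollary 2, it tends to one if $T^{1/\kappa}d_T\to\infty$. If $T\,I(d_T)\to0$, every test of level $\alpha$ has power at most $\alpha+o(1)$.

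**Remark 1:** Consider a fixed finite set of bounded Lipschitz transformations with a nonsingular covariance matrix, such as the functions $|u|^ke^{-t|u|}$ with integer $k$ and $t>0$. If the errors are integrable, the sample autocovariances at $\theta$ and $\theta_0$ differ by $O_p(|\theta-\theta_0|)$. The usual GCov statistic therefore stays bounded in probability when $d_T=O(T^{-1/2})$. With uniform or exponential errors, the threshold test is consistent as soon as $Td_T\to\infty$.

### 4.5 A Density for Which Pairs Are Insufficient

Some condition on the density is needed in Corollary 1, and other transformations of the residuals would not remove the gap.

**Proposition 6:** There are a bounded density satisfying Assumption 1 and a sequence $\delta_n\to0$ with the following properties in the causal AR(1) model. A test that knows $f$ consistently separates $\phi=0$ from $\phi=-\delta_n$ with $\lceil\log(1/\delta_n)\rceil$ observations. Yet, under $\phi=0$, any two residuals computed at $-\delta_n$ are within total variation distance $C\delta_n\log(1/\delta_n)$ of being independent.

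*Proof:* Put $M_0=10$, $\delta_n=e^{-M_{n-1}}$ and $M_n=\delta_n^{-3}$. Let $f_0$ be the density proportional to $(\sin(x/4)/x)^4$, whose Fourier transform is supported in $[-1,1]$. Define

$$f(x)=f_0(x)\Big(1+\sum_{k\ge1}2^{-k}\cos M_kx\Big).$$

Its characteristic function $\varphi$ is supported within distance 1 of $0$ and of the points $\pm M_k$. Fix $n$ and write $\delta=\delta_n$. For $k\ge n$, $\varphi(v)$ vanishes when $\delta^2M_k/4\le|v|\le4\delta M_k$.

Under $\phi=0$, the residuals are $u_t=\epsilon_t+\delta\epsilon_{t-1}$, so only neighbors are dependent. Their joint characteristic function has the form $\varphi(v_1)\varphi(v_2)\varphi(v_3)$ with $v_3=\delta v_2-\delta^2v_1$. Suppose that $\varphi(v_1)\varphi(v_2)\ne0$ and that $\max(|v_1|,|v_2|)$ is within 1 of some $M_k$, $k\ge n$. Then $v_3$ falls in the gap above, and the product vanishes.

The law of $(u_1,u_0)$ is therefore unchanged if the terms $k\ge n$ are deleted from $f$. The truncated density has a derivative of $L^1$ norm at most $CM_{n-1}$. Removing the two shifts in turn shows that $(u_1,u_0)$ is within $C\delta M_{n-1}$ of a product law.

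Finally, $\cos(M_nu_t)$ is bounded and at most 1-dependent under either parameter value. Its mean is $\varphi(M_n)=2^{-n-1}$ under $\phi=-\delta$, and $\varphi(M_n)\varphi(\delta M_n)=0$ under $\phi=0$. Since $4^{-n}M_{n-1}\to\infty$, its sample mean gives the test. QED

## 5 Conclusion

For univariate MAR models with errors satisfying Assumptions 1 and 2, threshold autocovariances at $r+s$ lags recover the accuracy of the known-density likelihood, up to logarithms in the sample size. For power-law densities without ties among the exponents, they recover its exact rate. The associated tests and confidence sets are valid in finite samples.

These results concern rates for a fixed error law, and not efficiency constants. The exponent $A$ is not optimized, and we do not claim optimality for interior singularities. Power is studied within the MAR class. We have not examined the numerical minimization of (2.2) or its performance in simulations.

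## Appendix A: Preliminary Results, Null Distribution and Oracle Bound

Write $\delta=|\theta-\theta_0|$, and let $\epsilon$ denote a generic error. Enlarging $\Theta$ if necessary, we take it to be the product of its projections on $\phi$ and $\psi$.

The statistic is unchanged by a nonconstant affine map of the residuals. We may therefore shift, rescale or reflect the errors. By (3.2), this changes $J$ by a bounded factor.

### A.1 Residuals Near the True Value

We have $u_t=\sum_j\pi_j\epsilon_{t-j}$, where

$$\Pi(z)=\sum_j\pi_jz^j=\frac{\Phi(z)\Psi(1/z)}{\Phi_0(z)\Psi_0(1/z)}.$$

By Cauchy's estimates on $\rho^2\le|z|\le\rho^{-2}$, both $|\pi_j|$ and the Lipschitz constant of $\pi_j$ in $\theta$ are at most $C\rho^{2|j|}$.

**Lemma A.1:** There are constants $\delta_0,c_0,C_0>0$ such that, for $\delta\le\delta_0$, the residuals equal a positive constant times

$$\epsilon_t+W_t,\qquad W_t=\sum_{j\ne0}w_j\epsilon_{t-j}.$$

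Each $w_j$ vanishes at $\theta_0$ and is Lipschitz in $\theta$ with constant $C_0\rho^{2|j|}$. Moreover, $|w_h|\ge c_0\delta$ for some $h$ with $1\le|h|\le p$.

*Proof:* Write $\Pi(z)=(1+D(z))(1+D^*(1/z))$, where $D=(\Phi-\Phi_0)/\Phi_0$ and $D^*=(\Psi-\Psi_0)/\Psi_0$ are power series without constant terms. Then $\pi_0=1+O(\delta^2)$, and for $h\ge1$ we have $\pi_h=D_h+O(\delta^2)$ and $\pi_{-h}=D_h^*+O(\delta^2)$. The identity $\Phi-\Phi_0=\Phi_0D$ gives $|\phi-\phi_0|\le C\max_{h\le r}|D_h|$, and likewise for $\psi$. Take $w_j=\pi_j/\pi_0$. QED

Whenever $\delta\le\delta_0$, we normalize the residuals as $u_t=\epsilon_t+W_t$, and $h$ denotes the lag given by the lemma. Note that $|W_t|\le C_0\delta Z_t$, and that $(W_t,Z_t)$ is independent of $\epsilon_t$.

### A.2 From Thresholds to Other Transformations

For absolutely continuous $a,b$ with integrable derivatives, and $1\le|h|\le H$, put

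$$\hat\Gamma_h(a,b)=\frac1T\sum_ta(u_{t+h})b(u_t)-\bar a\,\bar b.$$

Here $\bar a,\bar b$ are the sample means of $a(u_t),b(u_t)$, and indices are taken modulo $T$. For bounded functions, the circular indexing has an effect of order $1/T$. A *ramp* is a monotone, absolutely continuous function with limits 0 and 1, in either order.

**Lemma A.2:** We have $T\hat\Gamma_h(a,b)^2\le\xi_T(\theta)S(a)^2S(b)^2$, where $S(a)\le C\int|a'|$. If $a$ is a ramp, then also

$$S(a)\le\sqrt{\bar a}\,\log(eT),\qquad S(a)\le C\sqrt{\bar a}\,(1+T\bar a)^{1/4}.$$

*Proof:* We have $\hat\Gamma_h(a,b)=\iint\hat\gamma_h(z,x)a'(z)b'(x)\,dz\,dx$. Take $S(a)=\int\sigma_T(\hat F(z))|a'(z)|\,dz$. The function $\sigma_T(v)=\sigma_T(1-v)$ is bounded by each of the concave functions $C$, $\sqrt v\log(eT)$ and $C\sqrt v(1+Tv)^{1/4}$. For a ramp, $|a'|$ is a probability density under which either $\hat F$ or $1-\hat F$ has mean $\bar a$. Apply Jensen's inequality. QED

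### A.3 Distant Parameter Values

The next lemma includes an identification argument of Darmois-Skitovich type [see Kagan et al. (1973), Cheng (1992)].

**Lemma A.3:** Under Assumption 1, for each $\delta_1>0$ there is $c>0$ such that, with probability tending to one, $\xi_T(\theta)\ge cT$ whenever $\delta\ge\delta_1$.

*Proof:* Let $\theta\ne\theta_0$. We first show that $\pi_j\pi_{j+h}\ne0$ for some $j$ and some $1\le h\le p$. Otherwise, the nonzero terms of $\sum_j\pi_jz^j\Phi_0(z)\Psi_0(1/z)$ involve disjoint sets of powers. Their sum $\Phi(z)\Psi(1/z)$ has no two powers more than $p$ apart, so there is only one nonzero term. Since $\Pi$ has winding number zero on the unit circle, it is constant. Then $\Phi/\Phi_0$ extends to a bounded entire function, which forces $\theta=\theta_0$.

Suppose that $u_0$ and $u_h$ are independent for this $h$. Both load on $\epsilon_{-j}$, with coefficients of modulus at least some $m>0$, and their remaining parts are independent of $\epsilon_{-j}$. Hence, for large $x$,

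$$\tfrac12P(m|\epsilon|>2x)\le P(|u_0|>x,|u_h|>x)=P(|u_0|>x)^2.$$

So $E|\epsilon|^k<\infty$ implies $E|\epsilon|^{3k/2}<\infty$, and all moments are finite. For $k\ge2$, the joint cumulant of order $(2,2k-2)$ is $\mathrm{cum}_{2k}(\epsilon)\sum_i\pi_i^2\pi_{i+h}^{2k-2}$, and it must vanish. Thus $\epsilon_1-\epsilon_0$ has Gaussian moments and is Gaussian. By Cramér's theorem $\epsilon$ is Gaussian, a contradiction.

Consequently, each pair $(\theta_0,\theta)$ with $\delta\ge\delta_1$ has a lag $h$ and functions $a,b\in C_c^\infty$ with $\mathrm{Cov}(a(u_h),b(u_0))\ne0$. By continuity and compactness, finitely many triples $(h,a,b)$ keep the largest absolute covariance bounded away from zero over all such pairs. The variables $a(u_{t+h})$ and $b(u_t)$ are bounded, continuous in the pair, and stationary functions of the errors. The uniform ergodic theorem and Lemma A.2 give the result. QED

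### A.4 Transformations That Isolate One Coefficient

**Lemma A.4:** Under Assumption 1, there are $a,b\in C_c^\infty$ with

$$Ea(\epsilon)=Eb(\epsilon)=Eb'(\epsilon)=0,\qquad Ea'(\epsilon)=E[\epsilon\, b(\epsilon)]=1.$$

For small $\delta$, they satisfy $\mathrm{Cov}(a(u_h),b(u_0))=w_h+O\big(E\min(1,\delta Z)^2\big)$.

*Proof:* The functionals $Eg(\epsilon)$, $Eg'(\epsilon)$ and $E[\epsilon g(\epsilon)]$ are linearly independent on $C_c^\infty$. Indeed, a linear relation would make the law $P$ of $\epsilon$ solve $\lambda_1P'=(\lambda_0+\lambda_2x)P$ in the sense of distributions. Then $P$ would be degenerate or Gaussian, as in Stein's characterization. So $a$ and $b$ exist.

Put $\chi(v)=v1\{|v|\le1\}$ and $Q=E\min(1,\delta Z)^2$. We have $a(u_t)=a(\epsilon_t)+a'(\epsilon_t)\chi(W_t)+O(\min(1,W_t^2))$, and the same expansion for $b$. Hence $Eb(u_0)=O(Q)$. Using $Eb=Eb'=0$ and $Ea'=1$, we also get

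$$E[a(u_h)b(u_0)]=E[\chi(w_h\epsilon_0+R)\,b(\epsilon_0)]+O(Q),$$

where $R=W_h-w_h\epsilon_0$ is independent of $\epsilon_0$. When $|R|\le1/2$ and $b(\epsilon_0)\ne0$, the function $\chi$ acts as the identity for small $\delta$. Since $P(|R|>1/2)=O(Q)$, the last expectation is $w_h+O(Q)$. QED

### A.5 Proof of Tightness in Proposition 1

We may take the residuals to be independent and uniform on $(0,1)$. Then

$$\hat\gamma_h(z,x)=T^{-1}M(z,x)-(\hat F(z)-z)(\hat F(x)-x),$$

where $M(z,x)=\sum_t(1\{u_{t+h}\le z\}-z)(1\{u_t\le x\}-x)$.

The pairs $\{t,t+h\}$ form a graph of degree two, so they split into at most three classes of disjoint pairs. Within a class, the first and second coordinates are independent families. The process $(1\{u\le z\}-z)/(1-z)$ is a martingale in $z$. Apply Doob's inequality in $z$ given the second family, and then in $x$ given the first. For $i,j\ge1$, this gives

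$$E\sup_{z\le2^{-i},\,x\le2^{-j}}M(z,x)^2\le CT2^{-i-j},\qquad E\sup_{z\le2^{-i}}(\hat F(z)-z)^2\le C2^{-i}/T.$$

The same bounds hold near 1, by reflection in either coordinate.

We now use the linear bounds for the uniform empirical distribution function [Shorack and Wellner (1986), Chapter 10]. For large $K$, with probability arbitrarily close to one, both $\hat F(z)/z$ and $(1-\hat F(z))/(1-z)$ lie in $[1/K,K]$ whenever $0<\hat F(z)<1$. On this event, if $\min(z,1-z)\in(2^{-i-1},2^{-i}]$ and $0<\hat F(z)<1$, then

$$\sigma_T(\hat F(z))^2\ge c_K2^{-i}n_i^2,\qquad n_i=1+\min(i,|\log_2T-i|).$$

The sum $\sum_in_i^{-2}$ is bounded in $T$. Summing the maximal inequalities over dyadic blocks shows that the first term of $\hat\gamma_h$ contributes $O_p(1)$ to (2.2), and the second $O_p(1/T)$. QED

### A.6 Proof of Proposition 2

The hypothesis implies $\delta_T=|\theta_T-\theta_T'|\to0$. Along subsequences, we may assume that both sequences converge. By the triangle inequality and time reversal, it suffices to treat the case $\psi_T=\psi_T'$.

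Put $v_t=\Psi(L^{-1})y_t$, so that $\Phi(L)v_t=\epsilon_t$ is a causal autoregression. The sample is equivalent to $(v_{1-r},\dots,v_T,y_{T+1},\dots,y_{T+s})$. Its law has three components:

- the initial law of $(v_{1-r},\dots,v_0)$;
- $T$ autoregressive transitions;
- the terminal kernel $(y_{T+1},\dots,y_{T+s})'=B\mathbf v+\zeta$, where $\mathbf v$ holds the last $r$ values of $v_t$ and $\zeta$ is linear in $\epsilon_{T+1},\epsilon_{T+2},\dots$

We change these components one at a time.

The initial vector and $\zeta$ are linear maps of the errors, with geometrically decaying coefficients that are continuous in $\theta$. They have full rank, because no nontrivial finite combination of the $y_t$ vanishes. Condition on all errors except a finite set on which the limiting map is invertible. Affine changes of variables act continuously on $L^1$, so these laws are continuous in total variation in $\theta$ and under shifts. Since $\mathbf v$ is tight, the initial and terminal changes cost $o(1)$.

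For the transitions, we use a stopping argument for Hellinger processes [cf. Kabanov et al. (1986)]. Under the first parameter, the conditional likelihood ratios are $l_t=f(\epsilon_t+\Delta_t)/f(\epsilon_t)$, where $\Delta_t$ depends on the past and $|\Delta_t|\le C\delta_TZ_t$. Thus

$$E[l_t\mid\text{past}]\le1,\qquad E[\sqrt{l_t}\mid\text{past}]\ge1-\tfrac12\eta(|\Delta_t|)^2.$$

Put $\mathcal L_t=l_1\cdots l_t$, and let $N$ be the first time that $\mathcal L_t>4$, capped at $T$. Telescoping gives

$$1-E\sqrt{\mathcal L_N}\le\sum_tE\,\eta(|\Delta_t|)^2\le CT\,I(\delta_T)\to0.$$

As $E\mathcal L_N\le1$, it follows that $E(\sqrt{\mathcal L_N}-1)^2\to0$. Hence $P(N<T)\to0$ and $\mathcal L_T\to1$ in probability. The total variation distance $E(1-\mathcal L_T)_+$ therefore tends to zero. QED

## Appendix B: Proofs of the Upper Bounds

### B.1 One Autocovariance Captures the Information

Center the errors at a median. Put $G(x)=P(|\epsilon|>x)$, and rescale so that $G(4)>0$. Write $\Lambda=\log(1/\delta)$.

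**Lemma B.1:** Under Assumption 1, there are $\delta_1>0$ and $A_0$ with the following property. For $0<\delta\le\delta_1$, there exist ramps $a,b$ with Lipschitz constants at most $1/\delta$, and numbers $m,q,\mu\in(0,1]$, such that

$$\mu\ge\Lambda^{-A_0}J(\delta),\qquad 4qm\ge\mu,\qquad |\mathrm{Cov}(a(u_h),b(u_0))|\ge c\sqrt{qm\mu}, \tag{B.1}$$

$$Ea(u_0)\le C\Lambda^2m,\qquad Eb(u_0)\le Cq,\qquad E[a(u_h)b(u_0)]\le C\Lambda^2qm. \tag{B.2}$$

*Proof:* Throughout, $\delta$ is sufficiently small.

**Step 1: Choice of the scale.** Put $B=6/\tau$ and $e_\delta=B\log\Lambda/\Lambda$, so that $\delta^{e_\delta}=\Lambda^{-B}$ and $e_\delta\le\tau/2$. For $y\ge1$, define

$$g(y)=G(y)\,\omega(\delta y)^2,\qquad k(y)=\min(y,\Lambda^B)\,y^{e_\delta}.$$

The function $g(y)$ measures the information carried by errors of size $y$. The weight $k$ favors large errors slightly, so that still larger ones have a negligible effect.

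The product $gk$ is continuous, is at least $c\delta^2$ at $y=1$, and is at most $C\Lambda^By^{-\tau/2}$. It therefore has a maximizer $x\in[1,\delta^{-5/\tau}]$. Put

$$q=G(x),\qquad \ell=\delta x,\qquad \mu=g(x)=q\,\omega(\ell)^2.$$

With $B'=B+5B/\tau$, maximality gives

$$g(y)\le\mu\,k(x)/k(y),\qquad \sup g\le\Lambda^{B'}\mu,\qquad \mu\ge\delta^3,\qquad G(x/4)\le Cq. \tag{B.3}$$

The third bound follows from the second at $y=1$. For the last one, use $k(x)\le16k(x/4)$ and $\omega(\ell)\le4\omega(\ell/4)$ when $x\ge4$, and use $q\ge G(4)$ otherwise.

**Step 2: Tail estimates.** Outside an event of probability $\delta^4$, the terms of $Z$ with $|j|>C\Lambda$ sum to at most 1. Hence, for a constant $C_1$ and all $y\ge1$,

$$P(Z>C_1y)\le C\Lambda G(y)+\delta^4. \tag{B.4}$$

Also $P(Z>\delta^{-5/\tau})\le C\delta^5$. Summing (B.4) over the $O(\Lambda)$ dyadic ranges below this level gives

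$$E[\omega(\delta Z)^2;\,Z>C_1y]\le C\Lambda^2\sup_{y'\ge y}g(y')+\delta^{1/2}\mu. \tag{B.5}$$

We draw four consequences. First, $y=1$ gives

$$J(\delta)\le C\Lambda^{B'+2}\mu. \tag{B.6}$$

Second, $g\le\mu$ on $[x,\infty)$, so $y=x$ gives, for every event $\mathcal E$,

$$E[\omega(\delta Z_h)^2;\,\mathcal E]\le C\omega(\ell)^2P(\mathcal E)+C\Lambda^2\mu. \tag{B.7}$$

Third, take $y=\max(x,\Lambda^B)$. Beyond this point, $g\le\mu\min(1,x\Lambda^{-B})$. Moreover, $q\min(1,x\Lambda^{-B})\le Cx^{-\tau}(x\Lambda^{-B})^\tau=C\Lambda^{-6}$. Splitting at $Z=C_1y$ and using $\min(1,\delta Z)\le C\omega(\delta Z)$, we obtain

$$q\,E\min(1,\delta Z/x)^2\le C\delta^2\Lambda^{2B}+C\Lambda^{-4}\mu. \tag{B.8}$$

Fourth, take $y=x/(4C_0C_1\delta)$. Then $\omega(\delta y)\ge c$, so $G(y)\le Cg(y)\le C\mu(x/y)^{e_\delta}\le C\Lambda^{-B}\mu$. By (B.4),

$$P(|W_0|>x/4)\le C\Lambda^{-5}\mu. \tag{B.9}$$

**Step 3: The case $\mu\le\Lambda^{2B+4}\delta^2$.** By (B.6), $J(\delta)\le\Lambda^{A_0}\delta^2$ for a suitable $A_0$. In particular, $E\min(1,\delta Z)^2\le CJ(\delta)=o(\delta)$. The two functions of Lemma A.4 then have a covariance of modulus at least $c_0\delta/2$.

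Each of them is a linear combination of two fixed Lipschitz ramps, namely its normalized positive and negative variations. One of the four pairs of ramps thus has a covariance of modulus at least $c\delta$. The lemma holds with $(m,q,\mu)$ replaced by $(1,1,\delta^2)$.

From now on, $\mu>\Lambda^{2B+4}\delta^2$. The right side of (B.8) is then at most $C\Lambda^{-4}\mu$.

**Step 4: The signal.** Reflecting the errors if necessary, choose $z$ with $\sqrt{F(z+\ell)}-\sqrt{F(z)}\ge\omega(\ell)/2$, and put $m=F(z+\ell)$. Then

$$4m\ge\omega(\ell)^2,\qquad 4qm\ge\mu,\qquad F(z+\ell)-F(z)\ge\tfrac12\sqrt m\,\omega(\ell).$$

Write $u_h=\epsilon_h+w_h\epsilon_0+R$, where $R$ is independent of $(\epsilon_0,\epsilon_h)$. Since $\ell\ge\delta$, there is a constant $K$ with $P(|R|+|w_h|x\le K\ell)\ge1/2$.

Let $a$ equal 1 below $z-K\ell$, equal 0 above $z+(K+1)\ell$, and be linear in between. For $|v|\le K\ell$,

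$$-\frac{d}{dv}Ea(\epsilon+v)\ge\frac{F(z+\ell)-F(z)}{(2K+1)\ell},$$

and the left side is nonnegative for every $v$. Hence $a_*(y)=Ea(\epsilon_h+w_hy+R)$ is monotone. As $|w_h|x\ge c_0\ell$, it satisfies $|a_*(\pm x)-a_*(0)|\ge c\sqrt m\,\omega(\ell)$.

One of $P(\epsilon>x)$ and $P(\epsilon<-x)$ is at least $q/2$. Suppose that it is the first; the other case is symmetric. Let $b$ equal 0 below $x/2$, equal 1 above $x$, and be linear in between. Let $\epsilon'$ be an independent copy of $\epsilon$. Since $a_*$ and $b$ are monotone,

$$
\begin{aligned}
|\mathrm{Cov}(a(u_h),b(\epsilon_0))|&=\tfrac12E\big|(a_*(\epsilon)-a_*(\epsilon'))(b(\epsilon)-b(\epsilon'))\big|\\
&\ge P(\epsilon>x)P(\epsilon'\le0)\,|a_*(x)-a_*(0)|\ \ge\ c\sqrt{qm\mu}.
\end{aligned}\tag{B.10}
$$

**Step 5: Replacing $b(\epsilon_0)$ by $b(u_0)$.** Given all errors other than $\epsilon_h$, the mean of $a(u_h)$ is at most

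$$F(z+\ell+K\ell+|W_h|)\le\big(\sqrt m+\omega(K\ell+|W_h|)\big)^2\le Cm+C\omega(\delta Z_h)^2.$$

Let $\mathcal E=\{|\epsilon_0|>x/4\}$, so that $P(\mathcal E)\le Cq$. By (B.7),

$$Ea(u_h)\le C\Lambda^2m,\qquad E[a(u_h);\,\mathcal E]\le C\Lambda^2qm. \tag{B.11}$$

Next, $|b(u_0)-b(\epsilon_0)|\le D_1+D_2$, where

$$D_1=1_{\mathcal E}\min(1,2|W_0|/x),\qquad D_2=1\{|W_0|>x/4\}.$$

Since $W_0$ is independent of $\epsilon_0$, (B.8) gives $ED_1^2\le C\Lambda^{-4}\mu$. By the Cauchy-Schwarz inequality and (B.11), both $E[a(u_h)D_1]$ and $Ea(u_h)\,ED_1$ are at most $C\Lambda^{-1}\sqrt{qm\mu}$. By (B.9) and $\mu\le2\sqrt{qm\mu}$, the same bound holds for $ED_2$.

The replacement therefore changes (B.10) by at most $C\Lambda^{-1}\sqrt{qm\mu}$. Together with (B.6), this proves (B.1). Finally, (B.2) follows from $b(u_0)\le1_{\mathcal E}+D_2$, (B.9) and (B.11). QED

### B.2 Proof of Proposition 3

By Lemma A.3 and $J\le1$, we may assume $\delta\le\delta_1$. Put $A=A_0+7$. Let $\Theta_T$ be the set of such $\theta$ with $TJ(\delta)\ge(\log T)^A$; elsewhere (4.1) is trivial.

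Since $J(\delta)\le C\delta^\tau$, we have $\delta\ge cT^{-1/\tau}$ on $\Theta_T$. Hence $\Lambda\le C\log T$, the ramps of Lemma B.1 have Lipschitz constants $O(T^{1/\tau})$, and $T\mu\ge c(\log T)^7$.

Take a $T^{-D}$-net of $\Theta_T$ with $O(T^{Dp})$ points, where $D=2+3/\tau$. Attach to each net point its lag and its ramps. Let $N=\lceil C\log T\rceil$ with $C$ large. With probability tending to one, for all $1-H\le t\le T+H$,

$$Z_t\le T^{2/\tau},\qquad \sum_{|j|>N}\rho^{|j|}|\epsilon_{t-j}|\le T^{-D}.$$

Let $Y_t$ be any of $a(u_t)$, $b(u_t)$ and $a(u_{t+h})b(u_t)$, and let $\bar Y$ be its sample mean. On this event, $\bar Y$ changes by $O(1/T)$ when $\theta$ is replaced by a nearest net point, and also when $W_t$ is truncated at $|j|\le N$. Truncation changes $EY_t$ by $O(1/T)$ as well, because $E|\epsilon|^\tau<\infty$.

The truncated variables take values in $[0,1]$ and split into $O(\log T)$ subsequences of i.i.d. variables. Apply Bernstein's inequality to each, and take a union bound over the net. With probability tending to one, for all $\theta\in\Theta_T$,

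$$|\bar Y-EY|\le C\big(\sqrt{\zeta_T\,EY}+\zeta_T\big),\qquad \zeta_T=(\log T)^2/T,$$

where $EY$ is evaluated at the net point.

Since $m$, $q$ and $qm$ are all at least $\mu/4\ge\zeta_T$, (B.2) now gives $\bar a\le C\Lambda^2m$, $\bar b\le Cq$, and

$$|\hat\Gamma_h(a,b)-\mathrm{Cov}(a(u_h),b(u_0))|\le C\Lambda^2\sqrt{qm\zeta_T}=o(\sqrt{qm\mu}).$$

By (B.1) and Lemma A.2,

$$\xi_T(\theta)\ge\frac{cT\,qm\mu}{\Lambda^2\,qm\,(\log T)^4}\ge\frac{cT\mu}{(\log T)^6}.$$

The distances of $\theta$ and of its net point from $\theta_0$ differ by a factor of at most 2, so their values of $J$ differ by a factor of at most 4. This proves (4.1) for large $T$. None of the probability bounds depends on $\theta_0$. QED

### B.3 Proof of Proposition 5

Let $r_T$ be the claimed rate. By Lemma A.3, it suffices to show the following. For small $\delta_1$, large $M$ and then large $T$, the probability that $\xi_T(\theta)>K$ for all $Mr_T\le\delta\le\delta_1$ is as close to one as desired. The events used below depend only on the errors, which gives uniformity in $\theta_0$.

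**i) Finite variance.** Take $a,b$ from Lemma A.4. A second-order expansion gives, uniformly in $\theta$,

$$\frac1T\sum_ta(u_{t+h})b(u_t)=O_p(T^{-1/2})+\sum_{j\ne0}w_j\hat m_j+O_p(1)\delta^2,$$

where $\hat m_j$ is the sample mean of

$$a'(\epsilon_{t+h})b(\epsilon_t)\epsilon_{t+h-j}+a(\epsilon_{t+h})b'(\epsilon_t)\epsilon_{t-j}.$$

This variable has expectation $1\{j=h\}$ and an $L^1$ norm bounded in $j$. By the ergodic theorem and dominated convergence, $\sum_{j\ne0}\rho^{|j|}|\hat m_j-1\{j=h\}|\to0$ in $L^1$. Also, $\bar a$ and $\bar b$ are $O_p(T^{-1/2})+O_p(1)\delta$. Therefore

$$\hat\Gamma_h(a,b)=w_h+O_p(T^{-1/2})+o_p(1)\delta+O_p(1)\delta^2.$$

With the required probability, this has modulus at least $c_0\delta/2$ throughout the range. Lemma A.2 gives $\xi_T(\theta)\ge cM^2$.

**ii) Heavy tails.** Put $B_T=T^{1/\nu}$ and $Y_t=|\epsilon_t|+C_0Z_t$. Then $|u_t|\le Y_t$ for $\delta\le1$, and $P(Y_t>x)\le Cx^{-\nu}$.

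Let $t^*$ maximize $|\epsilon_t|$ over $H<t\le T-H$. Given $t^*$ and $\epsilon_{t^*}$, the other $|\epsilon_t|$ are independent and stochastically no larger than $|\epsilon|$. So, for large $K_1$, with probability close to one, $|\epsilon_{t^*}|\ge B_T/K_1$ and $Z_{t^*}\le K_1$. For large $T$ and every $\theta$ in the range, it follows that

$$|u_{t^*}|\ge B_T/(2K_1),\qquad |u_{t^*+h}|\ge M':=c_0M/K_1-CK_1.$$

Markov's inequality gives two more events of probability close to one. At most $K_2$ of the $Y_t$ reach $B_T/(2K_1)$, where $K_2$ does not depend on $M$. At most $v_MT$ of them reach $M'$, where $v_M\to0$ as $M\to\infty$.

Consider the closed half-lines that start at $u_{t^*}$ and at $u_{t^*+h}$ and point away from zero. They contain at most $K_2$ and $v_MT$ residuals respectively, and their joint count at lag $h$ is at least one. Their sample covariance is thus at least $(1-K_2v_M)/T\ge1/(2T)$. By (2.2),

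$$\xi_T(\theta)\ge\Big[4K_2\log^2(eK_2)\sup_{v\le v_M}v\log^2(e/v)\Big]^{-1},$$

which tends to infinity with $M$.

**iii) A boundary.** We may assume that $\epsilon\ge0$, that $F(x)\le Cx^\beta$ for all $x>0$, and that $F(x)\ge cx^\beta$ for $x\le1$. Let $a(v)=b(v)=1/(1+e^v)$, so that $|a'|\le a$. We apply Lemma A.2 to $a(\cdot/\delta)$ and $b$.

Put $\gamma_j=w_j/\delta$ and

$$X_t=a(u_t/\delta)=a\Big(\epsilon_t/\delta+\sum_{j\ne0}\gamma_j\epsilon_{t-j}\Big).$$

The sequence $\gamma$ lies in $\mathcal K=\{\gamma:|\gamma_j|\le C_0\rho^{2|j|}\}$, which is convex and compact for the norm $\sup_j\rho^{-|j|}|\gamma_j|$.

*Envelope.* Consider a dyadic range $d\le\delta\le2d$, and put $X_t^*=a(\epsilon_t/(4d)-C_0Z_t)$. Using $\max(v,0)\,a(v)\le Ca(v/2)$, we obtain, for all such $\delta$ and all $\gamma\in\mathcal K$,

$$X_t\le X_t^*,\qquad (1+\epsilon_t/d)X_t\le CZ_tX_t^*. \tag{B.12}$$

The upper bound on $F$ gives

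$$E[X_t^*\mid(\epsilon_i)_{i\ne t}]\le Cd^\beta Z_t^\beta. \tag{B.13}$$

*Approximation.* Fix a small $\lambda$, and take $\delta_1\le\lambda$. Choose a finite $\lambda$-net for $(d/\delta,\gamma)\in[1/2,1]\times\mathcal K$, the same for all $d$. Put $\Delta_t=\min(1,\lambda Z_t)X_t^*$.

By (B.12) and $|a'|\le a$, moving to a nearest net point changes $X_t$ by at most $C\Delta_t$. Since $Z_{t-h}\le C(Z_t+\epsilon_t)$, we also have

$$X_t\,|b(u_{t-h})-b(\epsilon_{t-h})|\le C\Delta_t.$$

By (B.13), $E\Delta_t\le d^\beta o_\lambda(1)$, where $o_\lambda(1)\to0$ as $\lambda\to0$. By the ergodic theorem, $|\bar b-Eb(\epsilon)|\le o_\lambda(1)$ throughout the range, with probability tending to one.

*Variance.* At a net point, let $Y_t$ be any of $X_t$, $X_tb(\epsilon_{t-h})$ and $\Delta_t$. Let $Y_0^{(j)}$ be obtained from $Y_0$ by replacing $\epsilon_{-j}$ with an independent copy $\epsilon'$. The decomposition into martingale projections [W.B. Wu (2005)] gives

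$$\Big\|\sum_{t=1}^T(Y_t-EY_t)\Big\|_2\le\sqrt T\sum_j\|Y_0-Y_0^{(j)}\|_2.$$

The terms $j=0$ and $j=h$ are $O(d^{\beta/2})$ by (B.13). For the other terms,

$$|Y_0-Y_0^{(j)}|\le C\min(1,\rho^{|j|}|\epsilon_{-j}-\epsilon'|)\,\big(X_0^*+X_0^{*(j)}\big).$$

By (B.13), $EZ^{\beta'}<\infty$ and Hölder's inequality, the square of this difference has mean at most $Cd^\beta\rho^{\tau(1-\beta/\beta')|j|}$. Hence $\mathrm{Var}(\bar Y)\le Cd^\beta/T$.

Now apply Chebyshev's inequality, and sum over the net, the lags and the dyadic $d\ge MT^{-1/\beta}/2$. Outside an event of probability $C_\lambda M^{-\beta}$, all the means $\bar Y$ are within $\lambda d^\beta$ of their expectations.

*Signal.* At the net point, $|\gamma_h|\ge c_0/2$ for small $\lambda$. Fix $y_1<y_2$ with $P(\epsilon\le y_1)>0$ and $P(\epsilon\ge y_2)>0$. The function $y\mapsto E[X_h\mid\epsilon_0=y]$ is monotone.

With probability at least $F(d)/2\ge cd^\beta$, we have $\epsilon_h\le d$ while the contribution of the errors other than $\epsilon_0,\epsilon_h$ is bounded by a constant. Since $|a'|$ is bounded below on compact sets, the slope of this function has modulus at least $cd^\beta$ on $[y_1,y_2]$. The covariance identity in (B.10) gives

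$$|\mathrm{Cov}(X_h,b(\epsilon_0))|\ge cd^\beta,$$

with $c$ independent of $\lambda$.

Choose $\lambda$ small, and then $M$ large enough to absorb the circular terms of order $1/T$. With the required probability, $|\hat\Gamma_h(a(\cdot/\delta),b)|\ge c\delta^\beta$ and $\bar X\le C\delta^\beta$ throughout the range. The last bound of Lemma A.2 yields

$$\xi_T(\theta)\ge\frac{cT\delta^{2\beta}}{\delta^\beta(1+T\delta^\beta)^{1/2}}\ge cM^{\beta/2},$$

which exceeds $K$ for large $M$. QED
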